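# THE RELIABILITY OF A PATTERN RECOGNIZER THAT STORES FINITELY MANY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A recognizer must select the best of finitely many discriminants from independent observations, when the best one leads by a fixed margin. It has $\lambda\ge1$ units, each able to hold one observation as received, and a control with a fixed, sufficiently large number of states. We determine the least worst-case probability of a wrong selection after $n$ observations.

Without a clock, and up to logarithmic factors in the exponent, this probability is $\exp(-n^{\lambda/(\lambda+1)})$ if the density of the patterns is known. It is $\exp(-n^{(\lambda-1)/\lambda})$ if that density is known only to lie below a multiple of a given one. If the density is arbitrary, the probability falls only polynomially in $n$, whatever $\lambda$ is.

Two further results assume a known pattern density. A clock, with about $\log^2 n$ control states, raises the exponent to $n^{(\lambda+1)/(\lambda+2)+o(1)}$. For a clockless recognizer that halts after $n$ observations on average, the best exponent is $n^{1-2^{-\lambda}}$, up to a logarithm. Each result consists of a procedure and a converse valid for arbitrary randomized rules.

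## 1. INTRODUCTION

A learning machine that cannot keep all its examples has to decide which to keep. Irani (Ref. 1) posed this problem for overlapping classes, a finite list of discriminants, and room for $\lambda$ observations. He gave a procedure and showed by simulation that it goes on improving after the memory is full. He left open how far any such procedure can improve.

With unlimited memory, the probability of holding a wrong discriminant falls exponentially. With a fixed number of states, no clock, and bounded likelihood ratios, it does not tend to zero. A machine that stores observations lies between these cases. A stored pattern has infinitely many digits, but the machine cannot write them. It can only wait for a pattern that has the digits it wants.

We find the price of this restriction. The main work is in the converses, because the states form a continuum and cannot be counted. We show that a reliable recognizer must pass through many layers of states. Some layer is thin, and the observations needed to cross it may fail to arrive.

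## 2. BACKGROUND

With unlimited memory, both the tests of fixed length studied by Chernoff (Ref. 2) and the sequential tests of Wald (Ref. 3) have error exponents linear in the number of observations.

Cover (Ref. 4) showed that a few states and a clock suffice for vanishing error. Hellman and Cover (Ref. 5) found the least limiting error without a clock. For bounded likelihood ratios its exponent is of the order of the number of states. Cover, Freedman and Hellman (Ref. 6) treated finite samples. Berg, Ordentlich and Shayevitz (Ref. 7) survey the subject. Braverman, Garg and Zamir (Ref. 8) study clocked machines that detect a small bias. The lower bounds in these works concern finitely many states.

Machines with a finite control and registers for input symbols were introduced in automata theory by Kaminski and Francez (Ref. 9). The closest statistical work is that of Immorlica, Lucier, Mobius and Siderius (Ref. 10). They show that the choice of retained data can encode what was learned from discarded data, and they bound the squared error of estimation when only recent data may be kept. Kleinberg, Mehrotra, Saberi and Velegkas (Ref. 11) consider a buffer of chosen examples with adversarial inputs. These papers do not give error exponents for a fixed number of stored observations.

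We borrow several ideas. The arrangement of states in layers goes back to Ref. 5, and encoding by selection appears in Ref. 10. The use of a clock to run a recursive majority without a stack comes from Ref. 8. We also use the majority counter of Boyer and Moore (Ref. 12), the Gray code, and hashing in the manner of Ref. 13. No theorem of Ref. 1 is used.

## 3. THE MATHEMATICAL STRUCTURE

An observation $z$ is a pattern $\omega\in R^d$ together with one of two class labels. The observations $z_1,z_2,\dots$ are independent with law $P$. The discriminants form a set $\Gamma=\{c_1,\dots,c_M\}$ with $M\ge2$. The loss of a discriminant is its probability of misclassification.

A recognizer has $\lambda\ge1$ units and $Q$ control states. Its state is $s=(q,x)$, where $q$ is the control state and each entry of the tuple $x=(x_1,\dots,x_\lambda)$ is blank or an observation. It starts in a fixed state $s_0$ with blank units.

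At stage $t$ it sees $s_{t-1}$ and $z_t$ and makes a *move*, possibly at random. A move selects a new control state and at most one unit to be overwritten by $z_t$. The discriminant in use, $y_t$, is a function of $s_t=(q(t),x(t))$. All rules are arbitrary measurable ones. The recognizer is *clocked* if they may depend on $t$, and *clockless* otherwise. Erasing, copying and reordering units can be imitated by pointers in the control, which multiplies $Q$ by a factor depending only on $\lambda$.

Fix a pattern law $\mu$ having a density. Let $\pi$ be the law of a pattern from $\mu$ with an independent fair label.

For $J\subseteq[\lambda]=\{1,\dots,\lambda\}$, let $x_J$ be the corresponding subtuple. For a set $B$ of tuples, let $m_B(x_J)$ be the probability of obtaining a member of $B$ when the units outside $J$ are filled independently from $\pi$. Thus $m_B(x)$ is the indicator of $B$. If $(x_J,z)$ is obtained by placing $z$ in a unit $i\notin J$, then

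$$\int m_B(x_J,z)\,\pi(dz)=m_B(x_J).\tag{1}$$

For each $J$ we divide the stages $0,\dots,n$ into *$J$-periods*. A new period begins whenever a unit of $J$ is overwritten. If a period begins with $z_t$ entering unit $i$, then $x_J=(x_{J\setminus i}(t-1),z_t)$ throughout it.

We shall twice use the following fact, which follows by induction on $|J|$. For $r\ge0$,

$$\text{if } A_J\le r+\sum_{i\in J}A_{J\setminus i}\text{ for every }J,\quad\text{then } A_{[\lambda]}\le r\,\lambda!\sum_{j=0}^{\lambda}\frac1{j!}\le3\lambda!\,r.\tag{2}$$

Logarithms are natural. The positive constants $c,C$ may change from line to line. They depend only on $\lambda$ and the fixed data of Section 5, and never on $n$, $Q$ or the recognizer.

## 4. THEOREMS AND USEFUL RESULTS

For a clockless recognizer and a set $F$ of states, let $\tau_F$ be the first stage $t\ge0$ with $s_t\in F$. Define the *distance* from $s$ to $F$ by

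$$d_F(s)=-\log \mathbb E^\pi_s\,2^{-\tau_F}\in[0,\infty].$$

Here the recognizer starts at $s$ and the observations have law $\pi$.

**Theorem 1.**

(i) If $P\le4\pi$, then $P_s\big(d_F(s_1)<d_F(s)-w\big)\le8e^{-w}$ for every $w>0$.

(ii) If $P\ge\gamma\pi$ and $d_F(s)\le D$ for a positive integer $D$, then $P_s(\tau_F\le3D)\ge e^{-\kappa D}$, where $\kappa=2+3\log(1/\gamma)$.

*Remark:* The distance seldom drops sharply, and a nearby set can be reached under any law comparable with $\pi$.

*Proof:* Put $h=e^{-d_F}$. Then $\mathbb E_s^\pi h(s_1)\le2h(s)$, with equality outside $F$. Under $P$ this expectation is at most $8h(s)$, and Markov's inequality gives (i).

Under $\pi$, the probability of $\tau_F\le3D$ is at least $e^{-D}-2^{-3D}\ge e^{-2D}$. Changing the law of $3D$ observations to $P$ leaves at least $\gamma^{3D}$ times this probability. ∎

**Theorem 2.** There is $\eta_0=\eta_0(\lambda)\in(0,1)$ with the following property. Let the recognizer be clockless, let $0<\eta\le\eta_0$, and let $N$ be a positive integer. Put

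$$w=\lceil\log(1/\eta)\rceil,\qquad D=(N+1)w,\qquad \rho=2^\lambda Q/N,$$

and suppose that $\rho<\eta^{\lambda-1}$. Then $\{s:d_F(s)\ge D\}$ has a partition $G_1,\dots,G_N$, with associated sets of observations $H_1,\dots,H_N$, such that:

(i) $\pi(H_k)\le\lambda\rho\eta^{1-\lambda}$.

(ii) If $P\le4\pi$ and $P(H_k)\le4\lambda\eta$, then $P_s(\tau_F>T)\ge e^{-C\eta T}$ for all $s\in G_k$ and all integers $T\ge0$.

*Remark:* A distant set cannot be reached very reliably by a deadline.

*Proof:* For $1\le k\le N$, let

$$B_k=\{x:\ kw\le d_F(q,x)<(k+1)w\text{ for some }q\}.$$

A tuple belongs to at most $Q$ of these sets. Hence $\sum_k\sum_Jm_{B_k}(x_J)\le2^\lambda Q$ for every $x$. Assign each state $(q,x)$ with $d_F\ge D$ to $G_k$ for the least $k$ such that $m_{B_k}(x_J)\le\rho$ for all $J$. If $G_k$ is empty, take $H_k$ empty.

Fix a nonempty $G_k$ and write $m=m_{B_k}$. In particular $m(\emptyset)\le\rho$. For $J\ne\emptyset$, call $x_J$ *heavy* if $m(x_J)\ge\eta^{\lambda-|J|}$. A full tuple is heavy exactly when it lies in $B_k$. No state of $G_k$ has a heavy subtuple, since $\rho<\eta^{\lambda-1}$.

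Let $H_k$ consist of the observations that are heavy when placed alone in some unit. Equation (1) and Markov's inequality give (i). They also show that, if $J\neq\emptyset$, $i\notin J$ and $x_J$ is not heavy, then $(x_J,z)$ is heavy with $\pi$-probability at most $\eta$.

Call a state *safe* if it has no heavy subtuple and $d_F\ge(k+1)w$. All states of $G_k$ are safe, and no state of $F$ is safe. From a safe state, a heavy subtuple appears with probability at most $4\lambda(1+2^\lambda)\eta$. By Theorem 1, the distance falls below $kw$ with probability at most $8\eta$. If neither happens, the new tuple is outside $B_k$, so the new state is safe. The state therefore stays safe for $T$ stages with probability at least $(1-C\eta)^T$. This proves (ii) when $\eta_0$ is small. ∎

**Theorem 3.** Let the recognizer be clocked. Let $n\ge2$ and $0<\eta<1$, and let $B_0,\dots,B_n$ be sets of tuples. There are sets of observations $H_t$, determined by $t$ and $x(t-1)$, with $\pi(H_t)\le\eta$ and the following property. Whenever $z_t\notin H_t$ for all $1\le t\le n$,

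$$\#\{t\le n:x(t)\in B_t\}\le C\Big(\frac{\log^2n}{\eta}\Big)^{\lambda}\sum_J\sum_{t=0}^nm_{B_t}(x_J(0)).$$

*Remark:* Withholding a small fraction of the observations limits the time spent in a thin set, even if that set moves.

*Proof:* Put $\ell=\lceil\log_2n\rceil+1$ and $K=\lambda2^\lambda\ell/\eta$. On nonnegative sequences indexed by the integers, define

$$(S\varphi)(u)=K\sum_{j=0}^{\ell-1}2^{1-j}\sum_{|v-u|<2^j}\varphi(v).$$

This linear operator multiplies the sum of a sequence by at most $4\ell K$.

Extend the sequence $t\mapsto m_{B_t}(x_J)$ by zero, and let $\varphi_{x_J}$ be its image under $S^{\lambda-|J|}$. For $i\notin J$, put $\psi_{x_J}=\int\varphi_{(x_J,z)}\,\pi(dz)$. By (1), this does not depend on $i$, and $S\psi_{x_J}=\varphi_{x_J}$.

With $x=x(t-1)$, put $z$ in $H_t$ if, for some $J$, some $i\notin J$ and some $j<\ell$,

$$\sum_{v=t}^{t+2^j-1}\varphi_{(x_J,z)}(v)>K\sum_{v=t}^{t+2^j-1}\psi_{x_J}(v).$$

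Markov's inequality gives $\pi(H_t)\le\lambda2^\lambda\ell/K=\eta$.

Suppose that $z_t\notin H_t$ for all $t$, and put $A_J=\sum_{u=0}^n\varphi_{x_J(u)}(u)$. Consider a $J$-period $I$ that begins with $z_t$ entering unit $i$. Choose $j$ with $|I|\le2^j<2|I|$. For each $u\in I$,

$$\varphi_{x_{J\setminus i}}(u)\ge\frac K{|I|}\sum_{v=t}^{t+2^j-1}\psi_{x_{J\setminus i}}(v)\ge\frac1{|I|}\sum_{v\in I}\varphi_{x_J}(v).$$

So the stages in $I$ contribute no more to $A_J$ than to $A_{J\setminus i}$. The initial period contributes at most $(4\ell K)^\lambda\sum_tm_{B_t}(x_J(0))$. Now apply (2), noting that $A_{[\lambda]}$ is the number to be bounded. ∎

**Theorem 4.** Let $B_1,B_2,\dots$ be sets of tuples, with no tuple in more than $Q$ of them. Put $t_0=0$, and let $t_k$ be the first stage $t\ge t_{k-1}$ with $x(t)\in B_k$. Let $N_n$ be the number of $k\ge1$ with $t_k\le n$. If $P\le4\pi$ and $n\ge1$, then

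$$\mathbb E N_n\le CQn^{1-2^{-\lambda}}.$$

*Remark:* This limits the speed at which a recognizer can count.

*Proof:* Put

$$\theta=\frac1{6\lambda!},\qquad K=\frac{8\lambda}\theta,\qquad \alpha=KQn^{-2^{-\lambda}},\qquad r_j=Qn^{(2^j-1)2^{-\lambda}}.$$

Then $r_{j+1}=Kr_j^2/\alpha$ and $\alpha n=Kr_\lambda$.

We construct sets of indices $R(x_J)$ of size at most $r_{\lambda-|J|}$. For a full tuple take $R(x)=\{k:x\in B_k\}$. Next let $|J|=\lambda-j-1$. Cut the positive integers into blocks of length $\ell_j=\lceil r_j/\theta\rceil$, and call the union of two adjacent blocks a *segment*. Select a segment $\sigma$ for $x_J$ if

$$\sum_{i\notin J}\int|R(x_J,z)\cap\sigma|\,\pi(dz)>\alpha,$$

where $z$ is placed in unit $i$. Let $R(x_J)$ be the union of the selected segments. An index lies in at most two segments, so at most $2\lambda r_j/\alpha$ are selected. Hence $|R(x_J)|\le4\lambda\ell_jr_j/\alpha\le r_{j+1}$.

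Let $A_J$ count the indices $k$ with $t_k\le n$ and $k\in R(x_J(t_k))$. Then $A_{[\lambda]}=N_n$. The initial $J$-period contributes at most $r_\lambda$.

Consider a later $J$-period, which begins with $z_t$ entering unit $i$, and put $j=\lambda-|J|$. The indices whose times $t_k$ fall in this period form an interval $I$. If nonempty, it starts at $N_{t-1}+1$. Let $\sigma$ be the segment, made of blocks of length $\ell_j$, whose first block contains this index. It is determined at stage $t-1$.

*Case (i):* $|I|>\ell_j$. The period contributes at most $r_j\le\theta|I|$ to $A_J$.

*Case (ii):* $|I|\le\ell_j$, and $\sigma$ is selected for $x_{J\setminus i}(t-1)$. Then $I\subseteq\sigma$, so all of $I$ is counted in $A_{J\setminus i}$.

*Case (iii):* $|I|\le\ell_j$, and $\sigma$ is not selected. The contribution is at most

$$|R(x_{J\setminus i}(t-1),z_t)\cap\sigma|\cdot 1\{\sigma\text{ is not selected for }x_{J\setminus i}(t-1)\}.$$

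This variable is defined for every $t$ and $i\in J$, whether or not $z_t$ is stored. Its mean, given the past, is at most $4\alpha$.

Adding the contributions gives

$$\mathbb EA_J\le r_\lambda+\theta\,\mathbb EN_n+4\lambda\alpha n+\sum_{i\in J}\mathbb EA_{J\setminus i}.$$

By (2), $\mathbb EN_n\le Cr_\lambda+\frac12\mathbb EN_n$. Since $N_n\le Q(n+1)$ is bounded, the theorem follows. ∎

## 5. DESCRIPTION OF THE PROBLEM

**A.** The set $\Gamma$, the law $\mu$, a margin $\Delta>0$ and a number $b\ge2$ are fixed. Any two discriminants disagree on a set of $\mu$-measure at least $2\Delta$.

**B.** Under every admissible law, one discriminant has a loss smaller than all the others by at least $\Delta$. Nothing else is assumed about the labels. An *error* is the use of any other discriminant. The expected excess loss lies between $\Delta$ times the error probability and the error probability itself.

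**C.** The pattern law $\nu$ may be *known* ($\nu=\mu$), *dominated* ($\nu\le b\mu$), or *arbitrary* (any law with a density).

**D.** A clockless recognizer attains the exponent $\xi$ at $n$ if its error probability is at most $e^{-\xi}$ at each stage $t\ge n$, under every admissible law. This is the criterion of Ref. 7. The recognizer may be designed for $n$. The suprema of the attainable exponents in the three cases of C are $\mathcal E_{\rm known}$, $\mathcal E_{\rm dom}$ and $\mathcal E_{\rm arb}$.

**E.** For a known pattern law, $\mathcal E_{\rm clock}$ is the corresponding supremum for clocked recognizers, with the error counted only at stage $n$.

**F.** A *sequential* recognizer is a clockless one with halting states. For a known pattern law, $\mathcal E_{\rm seq}$ is the supremum of the exponents of the error at halting, when the mean halting time is at most $n$ under every admissible law.

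## 6. RESULT OF THE INVESTIGATION

**Theorem 5.** Fix $\lambda\ge1$ and adopt A through F. There is a constant $Q_0$ such that the following hold for $Q_0\le Q\le n$.

(a) $c\,(Qn^\lambda)^{1/(\lambda+1)}\le\mathcal E_{\rm known}\le C\,(Qn^\lambda\log n)^{1/(\lambda+1)}$.

(b) $c\,(Qn^{\lambda-1})^{1/\lambda}\le\mathcal E_{\rm dom}\le C\,(Qn^{\lambda-1}\log^2n)^{1/\lambda}$.

(c) $c\log n\le\mathcal E_{\rm arb}\le CQ\log n$.

(d) $\mathcal E_{\rm clock}\le C\,(Qn^{\lambda+1}\log^{2\lambda+1}n)^{1/(\lambda+2)}$. If $Q\ge\log^2n$, then also $\mathcal E_{\rm clock}\ge(Qn^{\lambda+1})^{1/(\lambda+2)}n^{-o(1)}$ as $n\to\infty$.

(e) $c\min\{n,\,Qn^{1-2^{-\lambda}}\}\le\mathcal E_{\rm seq}\le CQn^{1-2^{-\lambda}}\log n$.

(f) For a known pattern law, a single deterministic clockless recognizer with $Q_0$ control states attains the exponent $c\,(n/\log^2n)^{\lambda/(\lambda+1)}$ at all large $n$ simultaneously.

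*Remarks:*

1. Measured by the power of $n$, knowing only a dominating law costs exactly one stored observation. With a control of polylogarithmic size, at least $\log^2n$, a clock is worth exactly one.

2. For $\lambda\ge2$ and fixed $Q$, sequential stopping improves the exponent by a power of $n$. With unlimited memory it improves it only by a constant factor.

### 6.1 The Adaptive Procedures

**Step 1: votes.** Go through $\Gamma$ in order. Compare each discriminant with the current winner on $m=\lceil2\Delta^{-2}(6+\log M)\rceil$ fresh observations, and keep the one with fewer mistakes. The final winner is a *vote*.

By Hoeffding's inequality, the vote is wrong with probability at most $Me^{-m\Delta^2/2}\le e^{-6}$. It takes $T_0=(M-1)m$ stages and a constant number of control states.

**Step 2: the counter.** Keep the discriminant in use, $y$, and a count $r$, initially zero. If $r=0$, the next vote replaces $y$ and $r$ becomes 1. Otherwise a vote equal to $y$ raises $r$ by one, and any other vote lowers it by one. Halt when $r$ reaches a prescribed integer $D$.

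Suppose each vote is wrong with conditional probability at most $e^{-a}$, where $a\ge6$. Put $X=r$ if $y$ is best and $X=-r$ otherwise. A correct vote raises $X$ by one, and a wrong vote lowers it by at most one. For $j$ successive votes to raise $X$ by at most $j/2$, at least $j/4$ must be wrong. The probability of this is at most

$$2^je^{-aj/4}\le e^{-aj/8}.\tag{3}$$

Summing over $j\ge D$ shows that the counter halts correctly within $2D$ votes, except with probability $2e^{-aD/8}$. Summing over $j\ge0$ shows that each value of $X$ is visited at most twice on average.

**Step 3: storing the count.** Write $r$ in the reflected binary Gray code. The codes of $r-1$ and $r$ differ in just one bit, whose position is the exponent of 2 in $r$.

Keep the lowest $\beta_0$ bits in the control. We may take $2^{\beta_0}\ge cQ$. Assign the following groups of $\beta_1,\dots,\beta_\lambda$ bits to the units. The count fits if $D<2^{\beta_0+\dots+\beta_\lambda}$.

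Let $u(\omega)$ be the distribution function of the first coordinate under $\mu$, evaluated at $\omega$. Under $\mu$ it is uniform on $[0,1]$. A pattern in unit $i$ represents the first $\beta_i$ binary digits of $u(\omega)$, and a blank represents zeros. To change a bit held in a unit, the control remembers the direction of the change and waits for a pattern representing the new string. No votes are taken while it waits.

Suppose a vote takes at most $T$ stages, and each stage of waiting succeeds with probability at least $1/(2R)$. If $4DT\le n$ and $16DR\le n$, the recognizer has halted correctly by stage $n$, except with probability

$$2e^{-aD/8}+e^{-n/(32R)}.\tag{4}$$

*Proof:* The first $2D$ votes take at most $n/2$ stages. In $\lceil n/2\rceil$ stages of waiting, the number of successes dominates a binomial variable with mean at least $n/(4R)\ge4D$. The Chernoff bound gives the second term.

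**Step 4: part (a).** Let $R$ be the least power of two not below $(n/Q)^{1/(\lambda+1)}$. Take $2^{\beta_i}=R$ for every unit, and $D=\lfloor c_1n/R\rfloor$ for a small constant $c_1$. The count fits because $n/R\le QR^\lambda$. By (4), the exponent is at least $cn/R$.

**Step 5: part (b).** Keep the first pattern permanently in one unit, as a *key*. Proceed as in Step 4 with the other $\lambda-1$ units, taking for $R$ the least power of two not below $(n/Q)^{1/\lambda}$. Change the representation as follows, unless $R=1$, when the units are not needed. Let $Y_1,\dots,Y_N$ be the first $N$ base-$R$ digits of $u(\text{key})$. A pattern $\omega$ now represents $Y_{\lceil Nu(\omega)\rceil}$.

*Proof:* Put $\nu_j=\nu\{\lceil Nu\rceil=j\}\le b/N$. The patterns representing a value $v$ have probability $\sum_j\nu_j1\{Y_j=v\}$. For a key drawn from $\mu$, this sum has mean $1/R$ and variance at most $b/(NR)$. Apply Chebyshev's inequality and $\nu\le b\mu$. Except for keys of $\nu$-probability $4b^2R^2/N$, every value has probability at least $1/(2R)$. Choose $N$ to make this exception smaller than $e^{-n}$, and apply (4) to the remaining $n-1$ stages.

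**Step 6: part (c).** This procedure uses one unit and no counter. Put $\varepsilon=n^{-1/2}$. An *attempt* takes a vote $v$, stores the next pattern, and then alternates between a wait and a vote. A wait ends when a pattern arrives whose first coordinate is below that of the stored pattern, and the new pattern is then stored. At the start of each stage of waiting, the recognizer halts with output $v$ with probability $\varepsilon$. A vote different from $v$ ends the attempt, and a new attempt begins.

*Proof:* Let $p$ be the probability that a vote equals $v$. Disregarding halting, the $k$th wait occurs with probability $p^{k-1}$, and the stored quantile $u$ is then a product of $k$ independent uniform variables. The expected number of waits with quantile in $du$ is thus

$$\sum_{k\ge1}\frac{(p\log(1/u))^{k-1}}{(k-1)!}\,du=u^{-p}\,du.$$

A wait at $u$ causes a halt with probability $\varepsilon/(\varepsilon+(1-\varepsilon)u)$. For a wrong $v$ we have $p\le1/4$, so the attempt halts with probability at most

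$$\int_0^1\min(1,\varepsilon/u)\,u^{-1/4}\,du\le6\varepsilon^{3/4}.$$

For the correct $v$ we have $p\ge3/4$. The number of successive products exceeding $\varepsilon$ is Poisson with mean $\log(1/\varepsilon)$. So the attempt halts or reaches $u\le\varepsilon$ with probability at least $\varepsilon^{1-p}$. Hence an attempt halts correctly with probability at least $\frac38\varepsilon^{1/4}$.

Attempts are independent, so the final output is wrong with probability at most $16\varepsilon^{1/2}$. At least one stage in every $2T_0+2$ is a stage of waiting. The error from stage $n$ on is therefore at most $16n^{-1/4}+e^{-c\sqrt n}$.

**Step 7: part (d).** Put $k=\lceil\log n\rceil$. A vote of order 0 is the vote of Step 1. A vote of order $j+1$ applies the rule of Step 2, without halting, to $k$ votes of order $j$. It uses its own pair $(y',r')$ in the control, and returns $y'$. By (3), a vote of order $j$ is wrong with probability at most $e^{-a_j}$, where $a_j=6(k/8)^j$.

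Divide each of the $k$ rounds into $M(k+1)$ time slots, one for each value of the pair. The control idles until the slot of its pair. It then forgets the pair, takes the vote of lower order, and recovers the pair from the clock. It updates the pair and idles, with a flag, to the end of the round. The states needed for successive orders thus add. A vote of order $j$ uses $O(1+jk)$ states and $T_j=T_0(Mk(k+1))^j$ stages.

Put $Q'=Q/\log^2n$, and now take $Q'/2<2^{\beta_0}\le Q'$. Let $R$ be the least power of two not below $(n/Q')^{1/(\lambda+2)}$. Take $2^{\beta_i}=R$ for every unit and $D=\lfloor n/(2R^2)\rfloor$. Run Steps 2 and 3 with votes of the largest order $j$ such that $T_j\le R^2/4$. Start votes only at multiples of $T_j$.

*Proof:* The count fits because $n/R^2\le Q'R^\lambda$. Since $R\to\infty$, the conditions of (4) hold with $T=2T_j$. We have $j=O(\log n/\log\log n)$. So the votes use $o(\log^2n)$ states, and $Q$ states suffice in all.

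Also $a_j^2\ge c\,T_j(128M)^{-j}$ and $T_j\ge R^2/(8Mk^2)$. Thus $a_j\ge Rn^{-o(1)}$, and (4) gives the exponent $(n/R)\,n^{-o(1)}$.

**Step 8: part (e).** Return to the votes of Step 1, with $W_0=2^{\beta_0}\ge cQ$. Let $\sigma$ be the least power of two not below $\max\{1,n^{2^{-\lambda}}/Q\}$. Put

$$2^{\beta_i}=\sigma W_{i-1},\qquad W_i=\sigma W_{i-1}^2,\qquad D=\lfloor c_1n/\sigma\rfloor.$$

*Proof:* Since $\sigma W_\lambda=(\sigma W_0)^{2^\lambda}\ge cn$, the count fits when $c_1$ is small. By Step 2, the count passes between $r-1$ and $r$ at most eight times on average. Such a passage changes unit $i$ only if $W_{i-1}$ divides $r$, and the mean wait is then $\sigma W_{i-1}$. So the mean halting time is at most $8D(T_0+\lambda\sigma)\le n$. The error is at most $2e^{-3D/4}$.

**Step 9: part (f).** Let the counter run without halting. Deal its Gray bits cyclically to the units, and read each unit's bits as an integer $v$. Represent $v$ by an interval of values of $u$ with length at least $c/((v+2)\log^2(v+2))$. These lengths are summable, so the intervals can be disjoint.

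*Proof:* During the first $D$ votes, each integer is at most $2D^{1/\lambda}$. The waiting estimate of Step 3 therefore applies with $R=CD^{1/\lambda}\log^2D$ and $D=\lfloor c_1(n/\log^2n)^{\lambda/(\lambda+1)}\rfloor$. Except with probability $e^{-D/2}$, at least $D$ votes are recorded by stage $n$. By (3), except with probability $2e^{-3D/4}$, $X$ is positive from the $D$th vote on. The recognizer itself does not depend on $n$.

### 6.2 The Proof of the Converses

For $i=1,2$, let $P_i$ draw a pattern from $\mu$ and label it as $c_i$ does with probability $7/8$. A discriminant $c$ then has loss $\frac18+\frac34\mu(c\ne c_i)$, so $P_i$ is admissible and $c_i$ is best. Moreover,

$$\pi/4\le P_i\le2\pi,\qquad P_1\le7P_2,\qquad P_2\le7P_1.$$

In particular, one of the two error probabilities at stage $n$ is at least $7^{-n}/2$. The exponents in (a) through (d) are thus at most $3n$.

**Parts (a) and (b).** Take

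$$\eta=\Big(\frac{Q\log n}n\Big)^{1/(\lambda+1)},\qquad N=\lceil2^\lambda Q\eta^{-\lambda}\rceil\qquad\text{for (a)},$$

$$\eta=\Big(\frac{Q\log^2n}n\Big)^{1/\lambda},\qquad N=\lceil4\lambda\Delta^{-1}2^\lambda Q\eta^{1-\lambda}\rceil\qquad\text{for (b)}.$$

We must bound the exponent by $C\eta n$, so we may assume $\eta\le\eta_0$. Theorem 2 then applies. Let $D$ be as in that theorem.

For any set $H$ supplied by Theorem 2 and $i=1,2$, we need an admissible law $P_i^H$ under which $c_i$ is best and

$$\gamma\pi\le P_i^H\le4\pi,\qquad P_i^H(H)\le4\lambda\eta.$$

In (a) we have $\pi(H)\le\lambda\eta$, and $P_i$ itself serves, with $\gamma=1/4$.

In (b) we have $\pi(H)\le\Delta/4$. The patterns that occur in $H$ with either label have $\mu$-measure at most $\Delta/2$. Multiply $\mu$ by $\eta$ on these patterns, normalize, and label as before. The new pattern law lies between $\eta\mu$ and $2\mu$, and $c_i$ leads by at least $\frac34\cdot\frac32\Delta>\Delta$. This law serves, with $\gamma=\eta/4$.

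In both cases, the choice of $\eta$ gives $\kappa D\le C\eta n$, with $\kappa$ as in Theorem 1. Let $F$ be the set of states whose discriminant is not $c_1$, and put $G=\{s:d_F(s)\ge D\}$.

*Case (i): $d_G(s_0)\ge D$.* Apply Theorem 2 with target $G$, and let $H$ be the set associated with the part containing $s_0$. Under $P_1^H$, we have $s_n\notin G$ with probability at least $e^{-C\eta n}$. From any state outside $G$, the set $F$ is reached within $3D$ stages with probability at least $e^{-\kappa D}$, by Theorem 1. At one of the stages $n,\dots,n+3D$, the error probability is therefore at least

$$e^{-C\eta n-\kappa D}/(3D+1).$$

*Case (ii): $d_G(s_0)<D$.* Apply Theorem 2 with target $F$, obtaining a partition $G_1,\dots,G_N$ of $G$. Since $2^{-\tau_G}\le\sum_k2^{-\tau_{G_k}}$, some $k$ has $d_{G_k}(s_0)\le D+\log N\le2D$.

Under $P_2^{H_k}$, the recognizer reaches $G_k$ by stage $6D$ with probability at least $e^{-2\kappa D}$. It then avoids $F$ for another $n+6D$ stages with probability at least $e^{-C\eta(n+6D)}$. In that event it uses the wrong discriminant $c_1$ at stage $n+6D$.

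In either case the exponent is at most $C\eta n$.

**Part (c).** We first find a density on which the recognizer's likely moves depend only on finitely many features of its data.

The discriminants cut the pattern-space into finitely many sets on which all of them are constant. Call those of positive $\mu$-measure *regions*. The *type* of an observation is its region and label. Call a move *strong* at $(s,z)$ if its probability is at least $1/(2(\lambda+1)Qn)$. The other moves together have probability at most $1/(2n)$.

Color each list of at most $\lambda+1$ patterns. The color records the discriminant in use and the strong moves, for every control state, every labelling, and every placement of the patterns in the units and the input. There are finitely many colors.

A *site* consists of one pattern from each region. Draw infinitely many independent sites, using $\mu$ conditioned on each region. By the Lebesgue density theorem, almost surely every such pattern is a density point of its region, and every list from distinct sites is a density point of its color class. By Ramsey's theorem, we can keep arbitrarily many sites, numbered $1,\dots,N$, so that the color of such a list depends only on its regions and the order of its site numbers. Take $N$ large in terms of $n$.

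Let $\nu$ choose a site uniformly and a region according to $\mu$. It then chooses a point uniformly from the part of that region in a small cube about the site's pattern. All cubes have the same side. Label by $c_1$ or $c_2$ as before. The losses are those under $P_1$ or $P_2$, so both laws are admissible.

Over any fixed number of stages, a list of observed patterns from distinct sites may have a color different from that of its cube centers. Shrinking the cubes makes this event as improbable as we please. In the estimates below, count its occurrence as a success, and subtract its probability at the end.

The *diagram* of a state records the control state, the blanks, the stored types, and the order of the stored sites. There are $K\le CQ$ diagrams. The diagram determines the discriminant. Together with the type and relative position of a new observation, it determines the strong moves. These moves define a directed graph on the diagrams. A closed, strongly connected component can be reached from the initial diagram in fewer than $K$ steps. Fix a diagram in it, and use a law under which its discriminant is wrong.

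Suppose the stored site numbers are at least $gN$ from one another and from $0$ and $N+1$, where $g\ge c/n$. Then any path of fewer than $K$ edges is followed with probability at least $n^{-CK}$. To see this, fix an order of the stored and new sites consistent with the path. Assign the new sites intervals in that order, with lengths and separations at least $gN/(4K)$. At each step, the required interval, type and strong move have joint probability at least $n^{-C}$.

First follow a path into the component. The spacing is then at least $gN$, with $g=c/n$ for a small $c$. For the next $n$ stages, require that each move be strong and each new site preserve this spacing. This has probability at least $(1-1/n)^n\ge1/4$, and it keeps the diagram in the component. Finally follow a path to the wrong diagram. Some stage in $[n,n+2K]$ thus has error probability at least $n^{-CQ}$.

**Part (d).** Let $e^{-\xi}$ be the larger of the error probabilities under $P_1$ and $P_2$. Put $w=\lceil\log(16n)\rceil$. We may assume $\xi\ge8w$. Put $\eta=\xi/(100n)\le0.03$ and

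$$V_t(s)=(1-2\eta)^t\,P_2(y_n=c_1\mid s_t=s).$$

Then $V_0(s_0)\le e^{-\xi}$.

The interval $[\xi/2,\xi]$ contains at least $\xi/(4w)$ disjoint windows $[v,v+w)$. For each window put

$$B_t=\{x:\ v\le-\log V_t(q,x)<v+w\text{ for some }q\}.$$

At each stage, a tuple belongs to the sets of at most $Q$ windows. So some window has $\sum_J\sum_tm_{B_t}(x_J(0))\le CQnw/\xi$. Fix it and take the sets $H_t$ of Theorem 3. If they are avoided, the number of stages with $x(t)\in B_t$ is at most

$$N_*=C\Big(\frac{n\log^2n}{\xi}\Big)^\lambda\frac{Qn\log n}\xi.$$

Now run the recognizer on an auxiliary stream. Draw $z_t$ from $P_2$ if $V_{t-1}(s_{t-1})>e^{-v-w}$, and from $P_1$ otherwise. In both cases condition on $z_t\notin H_t$, an event of probability at least $1-2\eta$.

In the first case the conditional mean of $V_t(s_t)$ is at most $V_{t-1}(s_{t-1})$. In the second it is at most $7e^{-v-w}$. Stop the process when $V$ first exceeds $e^{-v}$. By Markov's inequality, this happens by stage $n$ with probability at most $(7n+1)e^{-w}\le1/2$.

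On the complementary event, $V_n(s_n)\le e^{-\xi/2}<(1-2\eta)^n$, and hence $y_n\ne c_1$. On the same event, $P_2$ is used at step $t$ only if $x(t-1)\in B_{t-1}$, so at most $N_*$ times. There the likelihood ratio of the auxiliary stream to the $P_1$ stream is at most $(1-2\eta)^{-n}7^{N_*}$. Therefore

$$e^{-\xi}\ge P_1(y_n\ne c_1)\ge\tfrac12e^{-0.03\xi}\,7^{-N_*}.$$

Thus $\xi\le CN_*$, that is, $\xi^{\lambda+2}\le CQn^{\lambda+1}\log^{2\lambda+1}n$.

**Part (e).** Let $F$ be the set of halted states with discriminant $c_1$. Put

$$w=\lceil\log(256n)\rceil,\qquad N=\lceil C_1Qn^{1-2^{-\lambda}}\rceil,\qquad D=(N+1)w,$$

where $C_1$ is a large constant. If $d_F(s_0)\le D$, Theorem 1 shows that the error under $P_2$ is at least $e^{-CD}$, which is the required bound.

Suppose that $d_F(s_0)>D$, and use the law $P_1$. By Theorem 1, except with probability $1/8$, none of the first $4n$ steps lowers $d_F$ by more than $w$. A path that reaches $F$ by such steps visits the windows $[kw,(k+1)w)$ in the order $k=N,\dots,1$. Apply Theorem 4 to the corresponding sets of tuples, in that order. If $C_1$ is large, all these visits occur by stage $4n$ with probability at most $1/8$.

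So $F$ is reached by stage $4n$ with probability at most $1/4$. But the recognizer has halted by then with probability at least $3/4$. Its error probability is therefore at least $1/2$. Theorem 5 is proved. ∎

## 7. ILLUSTRATIVE EXAMPLE

The table gives the power of $n$ in the best exponent. The control has a fixed size, except in the clocked row, where it has about $\log^2n$ states.

| Setting | $\lambda=1$ | $\lambda=2$ | $\lambda=3$ | $\lambda=10$ |
|---|---|---|---|---|
| Arbitrary density | 0 | 0 | 0 | 0 |
| Dominated density | 0 | 1/2 | 2/3 | 9/10 |
| Known density | 1/2 | 2/3 | 3/4 | 10/11 |
| Known density, clocked | 2/3 | 3/4 | 4/5 | 11/12 |
| Known density, sequential | 1/2 | 3/4 | 7/8 | 1023/1024 |

Consider two units and a known density. Facing a deadline, the recognizer gives each unit about $n^{1/3}$ values and counts to about $n^{2/3}$. The sequential recognizer gives them about $n^{1/4}$ and $n^{1/2}$ values and counts to about $n^{3/4}$. A wait for its finer unit outlasts $n$ stages with probability $\exp(-\Theta(\sqrt n))$. This hardly affects the mean time, but it is too large a risk under a deadline.

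In the signal-detection example of Ref. 1 there are 41 thresholds, ten units, and two normal classes with unknown parameters. If the signal-to-noise ratio lies in a compact subinterval of $(0,\infty)$, all the pattern densities are dominated by a multiple of a Cauchy density. Step 5 then gives error at most $\exp(-cn^{9/10})$ wherever the best threshold leads by $\Delta$. The converses concern the full classes of Section 5, and are not asserted for this normal subfamily.

## 8. CONCLUSIONS

For a fixed margin, we have determined the growth of the error exponent of a recognizer that stores $\lambda$ observations, in five settings. When the pattern density is known, one stored observation and a fixed finite control already give convergence to the best discriminant at a stretched-exponential rate. No fixed number of stored observations, with a fixed control, gives an exponential rate, even with a clock.

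The bounds leave logarithmic gaps, and a factor $n^{o(1)}$ in the clocked case. The dependence on $\lambda$, $M$ and $\Delta$ has not been optimized. Only memory is charged for: the procedures read stored patterns to high precision, especially in Step 5, and the cost of computing a move is ignored.
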